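# Optimal convergence balls for deterministic black-box methods in Banach spaces under Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far from a simple solution an iterative method can start. Suppose that the derivative is $L$-Lipschitz, in the affine invariant sense, on a ball of radius at least $1/L$ about the solution. Then a damped method free of derivatives converges in every Banach space from any distance below $2(\sqrt2-1)/L$. Newton's radius is $2/(3L)$. The new radius is optimal for black-box methods, which evaluate the operator and apply derivatives, divided differences and their inverses to vectors. In $L^1[0,1]$, no deterministic method of this kind has a larger radius with a uniform bound on the number of evaluations.

Two further results cover deterministic methods that see the derivatives completely. If the Lipschitz condition is assumed only on the convergence ball, then Newton's radius cannot be improved in $L^1[0,1]$. In infinite-dimensional Hilbert space, under the center-Lipschitz condition alone, we find the optimal radius as a function of the size of the domain.

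## 1. Introduction

Let $X$ be a real Banach space, let $\Omega\subseteq X$ be open and convex, and let $F:\Omega\to X$ be continuously Fréchet differentiable. We want to approximate a solution $x^*$ of
$$F(x)=0 \tag{1}$$
at which $F'(x^*)$ is invertible. Throughout, $B(x,r)$ is an open ball and
$$[x,y;F]=\int_0^1F'(y+\theta(x-y))\,d\theta .$$

Argyros and George [2] used conditions on the first derivative to find a convergence ball for the seventh order Chebyshev-type method
$$y_n=x_n-A_n^{-1}F(x_n),\qquad z_n=y_n-B_nF(y_n),\qquad x_{n+1}=z_n-C_nF(z_n). \tag{2}$$
Here $A_n=[x_n+\gamma F(x_n),x_n;F]$, and $B_n,C_n$ are formed from divided differences by sums, products and inverses. Their analysis combines a center condition on $\Omega$ with further conditions on a restricted domain. The standard Lipschitz form of such hypotheses is
$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|,\qquad x\in\Omega, \tag{3}$$
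$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|,\qquad x,y\in\Omega\cap B(x^*,1/L_0), \tag{4}$$
where $0<L_0\le L$.

Newton's method has the radius $2/(3L)$, which is sharp for that method [13, 16, 18]. Argyros [1] refined it to $2/(2L_0+L)$. Radii of interpolatory iterations under assumptions on higher derivatives appear in [17]. Each of these results concerns one method or one family. Barriers for arbitrary methods are known for the order of convergence [3, 4], for contractive fixed point problems [7] and for global convergence [19]. We know of no such determination of the radius under (3) and (4).

We therefore ask for the largest radius that any method can have. As in the usual ball convergence theorems, the work needed for a given accuracy must be bounded uniformly over the class of equations. All methods are deterministic. The answers are as follows.

1. Let $L_0=L$ and $\Omega\supseteq B(x^*,1/L)$. The largest radius that black-box methods can guarantee in every Banach space is
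$$\frac{2(\sqrt2-1)}{L}=\frac{0.828\ldots}{L}.$$
Damped Steffensen steps attain it. It does not increase if $F$ is quadratic and the Lipschitz condition holds on all of $X$.
2. Let $L_0=L$, and require $\Omega$ to contain only the convergence ball itself. Then the largest radius valid in every Banach space is $2/(3L)$, even for methods that see the derivatives completely.
3. In infinite-dimensional Hilbert space, under (3) alone, the largest radius depends explicitly on the domain. It is $2/(\sqrt5L_0)$ if $\Omega$ need contain only the convergence ball. It is $\cos(\pi/12)/L_0$ if $\Omega\supseteq B(x^*,1/L_0)$, and $1/L_0$ if $\Omega\supseteq B(x^*,\sqrt2/L_0)$. These values hold for both kinds of methods.

Following the curve $F(x)=\lambda F(x_0)$ is a classical idea [5, 12]. Our contribution there is the sharp condition for the curve to reach $x^*$. The negative results use the resisting oracle idea of [11]. The constant $2(\sqrt2-1)$ occurs in an inequality of Stachó and Zalar for symmetrized products [15], and our extremal operator is built from such a product. The constant $2/\sqrt5$ is a radius of starlikeness in MacGregor's work [9].

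Section 2 contains the convergence theorems, and Section 3 proves that they are optimal. Examples are given in Section 4.

## 2. Local convergence

We first specify the equations and the methods.

**Definition 2.1.** Let $0<r<R\le\infty$. A *problem* is a quadruple $(\Omega,F,x^*,x_0)$ as in Section 1 with
$$B(x^*,R)\subseteq\Omega,\qquad \|x_0-x^*\|\le r .$$
The class $\mathcal C(r,R)$ consists of the problems satisfying (3). The class $\mathcal L(r,R)$ consists of those satisfying (3) and (4) with $L_0=L$.

**Definition 2.2.** A method knows $X$, its norm, $x_0$ and the constants of the class. It chooses successive questions, and finally an output, by arbitrary deterministic rules.

A *black-box method* may ask whether a point $x$ lies in $\Omega$ and, if so, ask for $F(x)$. It may also ask for $Au$, where $u\in X$ is any vector and $A$ is formed from
$$I,\qquad [x,y;F],\qquad F^{(k)}(x)(u_1,\dots,u_{k-1},\cdot)\quad(k\ge1)$$
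by linear combinations, products and inverses. The points $x,y\in\Omega$ and the vectors $u_i$ are arbitrary. The method is told when a derivative or an inverse does not exist.

An *unrestricted method* may also ask for the derivatives and divided differences themselves, as operators.

A class is *solvable* if for every $\varepsilon>0$ there are a number $N$ and a method with the following property. On every problem in the class, the method asks at most $N$ questions and outputs a point within $\varepsilon$ of $x^*$.

The uniform bound $N$ excludes a search through a dense sequence. It is available whenever the error contracts by a factor that depends only on the class.

Next we introduce the parameters. Define
$$r^*=\frac{2}{L_0+\sqrt{L_0^2+L_0L}}. \tag{5}$$
Then $2/(2L_0+L)<r^*<1/L_0$, and $r^*=2(\sqrt2-1)/L$ when $L_0=L$.

For an integer $M\ge1$ put $\lambda_n=\max\{1-n/M,0\}$. Consider the method
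$$w_n=x_n+\gamma_nF(x_n),\qquad x_{n+1}=x_n-[w_n,x_n;F]^{-1}\bigl(F(x_n)-\lambda_{n+1}F(x_0)\bigr). \tag{6}$$
After $M$ steps this is Steffensen's method.

**Theorem 2.3.** *Consider a problem satisfying (3) and (4). Suppose that one of the following holds.*

*(a) $R\ge1/L_0$ and $r<r^*$. In this case put $\kappa=1-r/r^*$.*

*(b) $X$ is a Hilbert space, $L_0=L$ and $r<1/L$. In this case put $\kappa=1-Lr$.*

*Choose $\Delta>0$, $M$ and the numbers $\gamma_n$ so that*
$$\Delta\le\frac{\kappa}{6L},\qquad \frac{1-\kappa}{L_0}+2\Delta<R,\qquad M\ge\frac{3}{2L_0\kappa\Delta},\qquad \|\gamma_nF(x_n)\|\le\Delta .$$
*Then method (6) is well defined and converges to $x^*$. Moreover, $\|x_M-x^*\|\le\Delta$, and for $n\ge M$*
$$\|x_{n+1}-x^*\|\le\frac L\kappa\|w_n-x^*\|\,\|x_n-x^*\|\le\frac13\|x_n-x^*\|. \tag{7}$$

**Proof.** Translate so that $x^*=0$. Put $G=F'(x^*)^{-1}F$, $h(x)=G(x)-x$ and $\rho=\|x_0\|$. We first find points $\xi(\lambda)$, $0\le\lambda\le1$, such that
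$$G(\xi(\lambda))=\lambda G(x_0),\qquad L_0\|\xi(\lambda)\|\le1-\kappa,\qquad \xi(1)=x_0,\quad \xi(0)=0. \tag{8}$$

*The points in case (a).* Put $\mu=\lambda\rho$. The point $\lambda x_0+d$ solves the equation in (8) exactly when $d$ is a fixed point of
$$T(d)=\lambda h(x_0)-h(\lambda x_0+d).$$
By (4),
$$\|T(0)\|=\Bigl\|\lambda\int_0^1\bigl(h'(tx_0)-h'(\lambda tx_0)\bigr)x_0\,dt\Bigr\|\le\frac L2\mu(\rho-\mu).$$
Hence, by (3), if $\|d\|\le\delta$ and $\mu+\delta<1/L_0$, then
$$\|T(d)\|\le\frac L2\mu(\rho-\mu)+L_0\mu\delta+\frac{L_0}2\delta^2. \tag{9}$$

Write $\mu=\rho(1+\cos\theta)/2$ with $0\le\theta\le\pi$. Then
$$L_0\mu+\sqrt{L_0L\mu(\rho-\mu)}=\frac\rho2\bigl(L_0+L_0\cos\theta+\sqrt{L_0L}\sin\theta\bigr)\le\frac{\rho}{r^*}\le1-\kappa .$$
It follows that
$$D:=(1-L_0\mu)^2-L_0L\mu(\rho-\mu)\ge\kappa^2 .$$
Take $\delta=(1-L_0\mu-\sqrt D)/L_0\ge0$. The right side of (9) then equals $\delta$, and
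$$L_0(\mu+\delta)=1-\sqrt D\le1-\kappa .$$
So $T$ maps the ball $\|d\|\le\delta$ into itself, and by (3) it is a contraction there. Its fixed point gives (8), since $\delta=0$ for $\lambda=0$ and $\lambda=1$.

*The points in case (b).* Let $0<\|x\|<\min\{R,1/L\}$ and $u=G'(x)^{-1}G(x)$. We claim that $\langle u,x\rangle>0$. Put $y=x-u$ and $J(t)=G'(tx)$. Integration by parts in the Riemann–Stieltjes integral gives
$$\int_0^1dJ(t)\,(y-tx)=-G'(x)u-y+G(x)=-y .$$
Therefore
$$\|y\|\le L\|x\|\int_0^1\|y-tx\|\,dt .$$
If $\langle u,x\rangle\le0$, then $\langle y,x\rangle\ge\|x\|^2$. Thus $y\ne0$, and $\|y-tx\|\le\|y\|$ for $0\le t\le1$. This gives $L\|x\|\ge1$, a contradiction.

The norm therefore does not increase along the solution of
$$\dot x=-G'(x)^{-1}G(x),\qquad x(0)=x_0 .$$
The vector field is bounded and Lipschitz on a ball of radius slightly greater than $r$, so the solution exists for all $t\ge0$. Since $G(x(t))=e^{-t}G(x_0)$, we obtain (8).

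*The iterates.* By (3), $\|G(x)-G(y)\|\ge\kappa\|x-y\|$ on the closed ball of radius $(1-\kappa)/L_0$. Also $\|G(x_0)\|\le3/(2L_0)$. Hence the points $\xi_n=\xi(\lambda_n)$ satisfy $\|\xi_{n+1}-\xi_n\|\le\Delta$.

We show by induction that $\|x_n-\xi_n\|\le\Delta$. This holds for $n=0$. If it holds for $n$, then $x_n$ and $w_n$ lie in $\Omega$ and have norm at most $(1-\kappa/2)/L_0$. By (3) and the Banach lemma, $\|[w_n,x_n;G]^{-1}\|\le2/\kappa$. By (6) and (8),
$$x_{n+1}-\xi_{n+1}=[w_n,x_n;G]^{-1}\bigl([w_n,x_n;G]-[\xi_{n+1},x_n;G]\bigr)(x_n-\xi_{n+1}).$$
Using (4), we get
$$\|x_{n+1}-\xi_{n+1}\|\le\frac L\kappa\|w_n-\xi_{n+1}\|\,\|x_n-\xi_{n+1}\|\le\frac L\kappa(3\Delta)(2\Delta)\le\Delta .$$
This completes the induction. For $n\ge M$ we have $\xi_n=0$ and $\|w_n\|\le2\Delta$, so the same estimate gives (7). ∎

**Remark 2.4.** In case (a), $M=\lceil9L/(L_0\kappa^2)\rceil$ damped steps suffice. If the $\gamma_n$ are bounded, (7) gives quadratic convergence. Since $\Delta$ can be taken as small as we like, any locally convergent method, such as (2), can take over at $x_M$.

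We now drop condition (4). For $0<t<1$ define
$$s(t)=\max\Bigl\{0,\ t-\sqrt{2t\sqrt{1-t^2}}\Bigr\},\qquad \Phi(t)=\sqrt{t^2+s(t)^2}. \tag{10}$$
The function $\Phi$ is continuous and increasing, and
$$\Phi(t)=t\iff t\le\frac2{\sqrt5},\qquad \Phi\Bigl(\cos\frac\pi{12}\Bigr)=1,\qquad \lim_{t\to1^-}\Phi(t)=\sqrt2. \tag{11}$$

**Theorem 2.5.** *Let $X$ be a Hilbert space. If $L_0r<1$ and $L_0R>\Phi(L_0r)$, then $\mathcal C(r,R)$ is solvable by a black-box method. The method uses only membership in $\Omega$, values of $F$ and the inverse of one divided difference. The number of questions is bounded independently of the dimension.*

**Proof.** Normalize so that $L_0=1$ and $x^*=0$. Choose $q\in(r,1)$ with $\Phi(q)<R$. Then choose $s_0\in(s(q),q)$ with $q^2+s_0^2<R^2$. Put $c=\sqrt{1-q^2}$. By (10),
$$\eta:=\min\Bigl\{qc-\frac{(q-s_0)^2}2,\ q-\frac{q^2}2\Bigr\}>0 .$$
Let $0<\varepsilon\le(q-r)/2$. Choose $0<\delta\le\varepsilon\eta/6$ with $\sqrt{q^2+s_0^2}+\delta<\min\{R,2\}$.

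*The method.* Take $w_0$ with $\|w_0-x_0\|\le q-r$. Put $A=[w_0,x_0;F]$ and $C=F'(x^*)^{-1}A$. By (3), $\|C-I\|\le q$, so $A$ is invertible. Put $H=A^{-1}F$ and $G=CH$. Again by (3),
$$\|G(x)-x\|\le\frac12\|x\|^2,\qquad x\in\Omega. \tag{12}$$

Start with $V_0=\{0\}$. Given $V_k$, choose a $\delta$-net $\mathcal N_k$ of $\{x\in x_0+V_k:\|x-x_0\|\le3\}$ with at most $(1+6/\delta)^{\dim V_k}$ points. Set
$$V_{k+1}=V_k+\operatorname{span}\{H(x):x\in\mathcal N_k\cap\Omega\}.$$
We show that $\rho_k=\operatorname{dist}(0,x_0+V_k)$ falls below $\varepsilon$ within a bounded number of stages.

*Galerkin points.* The form $\langle u,Cu'\rangle$ is coercive. Hence there is a unique $g_k\in x_0+V_k$ with $g_k\perp CV_k$. The method does not need to know this point.

If $y\perp CV_k$ and $u\in V_k$, then
$$|\langle y,u\rangle|=|\langle y,(I-C)u\rangle|\le q\|y\|\|u\|,\qquad\text{so}\qquad \|y+u\|\ge c\max\{\|y\|,\|u\|\}. \tag{13}$$
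Taking $y=g_k$ and $u=x_0-g_k$ gives $\|g_k\|\le1/c$.

*Each unsuccessful stage moves $g_k$.* Suppose that $\rho_k\ge\varepsilon$. Let $p$ be the point of $x_0+V_k$ nearest to $0$. By (13),
$$f:=\frac{g_k}{\|g_k\|}=\sqrt{1-\tau^2}\,\frac p{\rho_k}+v,\qquad v\in V_k,\quad \tau=\|v\|\le q .$$
Put $\theta=\rho_k/q\in[\varepsilon,1]$ and $x=p+\theta(s_0/q)v$. Then $\|x\|^2\le q^2+s_0^2$, and
$$\langle f,x\rangle-\frac12\|x\|^2\ge\theta\Bigl(q\sqrt{1-\tau^2}+\frac{\tau^2s_0}q-\frac{q^2}2-\frac{\tau^2s_0^2}{2q^2}\Bigr).$$
The expression in parentheses is concave in $\tau^2$. Its values at $\tau=q$ and $\tau=0$ are the two numbers in the definition of $\eta$. So the left side is at least $\varepsilon\eta$.

Some $x'\in\mathcal N_k$ is within $\delta$ of $x$, and $\|x'\|<\min\{R,2\}$. The function $\langle f,x\rangle-\|x\|^2/2$ is $3$-Lipschitz on $B(0,2)$. Thus (12) gives
$$\langle f,G(x')\rangle\ge\frac{\varepsilon\eta}2,\qquad \|G(x')\|\le4 .$$
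On the other hand, $G(x')\in CV_{k+1}$, so $\langle g_{k+1},G(x')\rangle=0$. Since $\|g_k\|\ge\varepsilon$, we conclude that
$$\|g_{k+1}-g_k\|\ge\frac{\varepsilon^2\eta}8. \tag{14}$$

*The number of such stages is bounded.* The following argument is the Hilbert space case of an idea of James [6]. Let $z$ be a convex combination of points $g_i$ with $i\le k$. Let $y$ be a convex combination of points $g_i$ with $i>k$. Then
$$y-g_{k+1}\perp CV_{k+1},\quad g_{k+1}-z\in V_{k+1},\qquad g_{k+1}-g_k\perp CV_k,\quad g_k-z\in V_k .$$
Two applications of (13), followed by (14), give
$$\|y-z\|\ge c\|g_{k+1}-z\|\ge c^2\|g_{k+1}-g_k\|\ge\beta:=\frac{c^2\varepsilon^2\eta}8 .$$

Suppose that $\rho_k\ge\varepsilon$ for all $k<2^m$. Bisect the list $g_0,\dots,g_{2^m-1}$ repeatedly. If a block has mean $b$ and its halves have means $b'$ and $b''$, then
$$\frac{\|b'\|^2+\|b''\|^2}2=\|b\|^2+\frac{\|b'-b''\|^2}4\ge\|b\|^2+\frac{\beta^2}4 .$$
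After $m$ levels this gives $m\beta^2/4\le1/c^2$.

Fix $m>4/(c\beta)^2$. Then $\rho_k<\varepsilon$ for some $k<2^m$. Hence $\mathcal N_k$ contains a point $x^\circ$ with $\|x^\circ\|<2\varepsilon$.

*The output.* Consider the points of the first $2^m$ nets that lie in $\Omega$ and within $q$ of $x_0$. They include $x^\circ$. Output one of them, $\hat x$, for which $\|H(\hat x)\|$ is least. Since $\|\hat x\|\le2q$, (12) yields
$$(1-q)\|\hat x\|\le\|G(\hat x)\|\le2\|H(x^\circ)\|\le\frac{2\|G(x^\circ)\|}{1-q}\le\frac{8\varepsilon}{1-q}.$$
As $\varepsilon$ can be arbitrarily small, the class is solvable. ∎

Unlike (6), this method is far too costly for practical use. Its purpose is to locate the threshold.

## 3. Optimality of the radii

Replacing $F(x)$ by $F(Lx)/L$ rescales the Lipschitz constant, so we may take the constants equal to $1$ in the proofs. We use the following fact several times. If $A-I$ has range in $\mathbb Re$, and $Ae=te$ with $t\ne0$, then $A$ is invertible and $A^{-1}e=e/t$.

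Suppose that $X$ has unit vectors $e_1,e_2$ and functionals $a,b$ with
$$a(e_1)=b(e_2)=1,\qquad a(e_2)=b(e_1)=0,\qquad |a(x)|+|b(x)|\le\|x\|. \tag{15}$$
In $C[0,1]$ we can take
$$e_1=1,\qquad e_2(t)=1-2t,\qquad a(x)=\frac{x(0)+x(1)}2,\qquad b(x)=\frac{x(0)-x(1)}2 .$$
The same choice, restricted to the two end points, works in $\mathbb R^2$ with the maximum norm. In $L^1[0,1]$, every set $S$ of measure $\sigma\in(0,1)$ gives
$$e_1=\frac{\mathbf 1_S}\sigma,\qquad e_2=-\frac{\mathbf 1_{S^c}}{1-\sigma},\qquad a(x)=\int_Sx,\qquad b(x)=-\int_{S^c}x. \tag{16}$$

Call a black-box method a *span method* if every vector it uses is a linear combination of earlier answers, and every point is $x_0$ plus such a combination. Methods (2) and (6) are span methods. So are those of Newton, Chebyshev, Halley and Jarratt, with any damping or line search.

**Theorem 3.1.** *Let $r=2(\sqrt2-1)/L$.*

*(a) If $X$ satisfies (15), there is a problem in $\mathcal L(r,\infty)$ on which every iterate of every span method has distance at least $r$ from $x^*$.*

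*(b) Let $X=L^1[0,1]$. For every $N$ and every black-box method asking at most $N$ questions, there is a problem in $\mathcal L(r,\infty)$ on which the output has distance at least $r$ from $x^*$.*

*In both cases $F$ is quadratic, and (4) holds on all of $X$.*

**Proof.** Let $L=1$ and $\alpha=\sqrt2-1$, so that $r=2\alpha$ and $1-\alpha^2=2\alpha$. Put
$$\varphi=a+\alpha b,\qquad f=b-\alpha a,\qquad u_0=2\alpha e_1-2e_2 .$$
Define
$$F(x)=x+u_0-\frac{\varphi(x)f(x)}{2\alpha^3}\,e_2,\qquad x_0=0,\qquad x^*=-2\alpha e_1. \tag{17}$$
We have $\varphi(x^*)=-2\alpha$ and $f(x^*)=2\alpha^2$. Hence $F(x^*)=0$ and $F'(x^*)e_2=e_2/\alpha^2$.

For $u,u'\in X$, write $a,b$ and $a',b'$ for the values of the two functionals at $u$ and $u'$. Then
$$F'(x^*)^{-1}F''(u,u')=-\frac{\varphi(u)f(u')+\varphi(u')f(u)}{2\alpha}\,e_2=(aa'-bb'-ab'-a'b)\,e_2 .$$
By (15), this vector has norm at most $\|u\|\|u'\|$. So (4) holds on $X$.

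Let $E=\ker\varphi$. Since $\|\varphi\|\le1$,
$$\|x-x^*\|\ge|\varphi(x^*)|=r,\qquad x\in E. \tag{18}$$
Also $u_0\in E$, and $F(x)=x+u_0$ on $E$.

Say that an operator $A$ has *type* $(\lambda,\mu)$ if $A=\lambda I$ on $E$ and $\varphi\circ A=\mu\varphi$. For $x,y,u\in E$:

- $[x,y;F]$, including the case $x=y$, has type $\bigl(1,\ 1-f(x+y)/(4\alpha^2)\bigr)$;
- $F''(u,\cdot)$ has type $\bigl(0,\ -f(u)/(2\alpha^2)\bigr)$;
- the higher derivatives vanish.

Types add and multiply componentwise. An operator of type $(\lambda,\mu)$ is invertible exactly when $\lambda\mu\ne0$, and its inverse then has type $(1/\lambda,1/\mu)$. By induction, a span method never leaves $E$. With (18), this proves (a).

For (b), use (16) with $\sigma=\alpha/(1+\alpha)$. Then $u_0$ is the constant function $2\sqrt2$, whatever $S$ is. If
$$\int_Sx=\sigma\int_0^1x, \tag{19}$$
then
$$\varphi(x)=0,\qquad f(x)=-(1-\sigma+\alpha\sigma)\int_0^1x. \tag{20}$$

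Run the method before choosing $S$. Answer that every point lies in $\Omega$ and that $F(x)=x+u_0$. For a question about $Au$, compute the types formally from (20). Report a missing inverse if one occurs, and otherwise answer $\lambda u$.

The questions and the output involve finitely many functions. By Lyapunov's theorem, the range of a finite nonatomic measure with values in $\mathbb R^m$ is convex [14, Theorem 5.5]. So there is a set $S$ of measure $\sigma$ for which all these functions satisfy (19).

For this $S$, every answer given is the true answer for (17). The method therefore produces the same output on this problem. The output lies in $E$, and (18) applies. ∎

For unrestricted methods we hide the nonlinear term completely.

**Lemma 3.2.** *Suppose that a class contains problems $(\Omega_k,F_k,x_k^*,0)$, $k\ge1$. Suppose also that there are $u_0\in X$, numbers $r,\eta>0$ and functionals $\varphi_k$ such that:*

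- *$\|\varphi_k\|\le1$, $\varphi_k(x_k^*)=-r$, and $\varphi_k(x)\to0$ for every $x\in X$;*
- *$F_k(x)=x+u_0$ whenever $x\in\Omega_k$ and $|\varphi_k(x)|<\eta$.*

*Then the class is not solvable by unrestricted methods.*

**Proof.** Fix a method asking at most $N$ questions. Answer it according to the operator $x+u_0$, and follow every possible pattern of answers about membership in $\Omega$. The points occurring in the questions and outputs form a finite set $K$.

For large $k$, the set $K$ lies in the open convex slab $|\varphi_k|<\min\{\eta,r/2\}$. All values, derivatives and divided differences of $F_k$ at points of $K\cap\Omega_k$ then agree with those of $x+u_0$. So the run on the $k$th problem is one of the runs we followed. Its output has distance at least $r/2$ from $x_k^*$. ∎

**Theorem 3.3.** *Let $X=L^1[0,1]$ and $2/(3L)<R<\infty$. For all $r<R$ sufficiently close to $R$, the class $\mathcal L(r,R)$ is not solvable by unrestricted methods.*

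**Proof.** Let $L=1$. Choose $\ell\in(0,1)$ with $2/3<\ell R<1$. Then
$$W:=\frac{\ell R^2}{2(1-\ell R)}>R .$$
For $z=(z_1,z_2)\in\mathbb R^2$ and $P=(R,0)$, put
$$Q_0(z)=\ell\Bigl((z_1-R)z_2-\frac12(z_1-R)^2\Bigr),\qquad Q(z)=\chi\Bigl(\theta\ln\frac{|z-P|}R\Bigr)Q_0(z).$$
Here $|\cdot|$ is the Euclidean norm and $0<\theta\le1$. The function $\chi:\mathbb R\to[0,1]$ is smooth, vanishes on $(-\infty,-2]$ and equals $1$ on $[-1,\infty)$.

The first and second derivatives of the cutoff factor are $O(\theta|z-P|^{-1})$ and $O(\theta|z-P|^{-2})$. Since $Q_0$ is a quadratic form in $z-P$, the second partial derivatives of $Q$ are bounded by $\ell+O(\theta)$. Fix $\theta$ so that they are bounded by $1$. Note that $Q=Q_0$ near $0$, and $Q=0$ near $P$.

Put $\eta=R-r$ and $\nu=r/W$, so that $\nu<R/W<1$. On the set
$$|z_1|+|z_2|\le R,\qquad z_1+\nu z_2\ge r-\eta, \tag{21}$$
we have $|z_2|\le2\eta/(1-\nu)$ and $R-2\eta-|z_2|\le z_1\le R$. Thus the set shrinks to $P$ as $r\to R$. For $r$ close to $R$, the function $Q$ vanishes on it.

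Use (16) with $\sigma=r/(r+W)$ and
$$S=S_k=\{t\in[0,1]:\text{the fractional part of }kt\text{ is less than }\sigma\}.$$
Then $u_0=re_1-We_2$ is the constant function $r+W$. Define $x_k^*=-re_1$, $\Omega_k=B(x_k^*,R)$ and
$$F_k(x)=x+u_0-\frac{Q\bigl(a(x-x_k^*),\,b(x-x_k^*)\bigr)}{1-\ell R}\,e_2 .$$
Since $Q(0)=-\ell R^2/2$ and $\partial_2Q(0)=-\ell R$, we have
$$F_k(x_k^*)=0,\qquad F_k'(x_k^*)e_2=\frac{e_2}{1-\ell R}.$$
Hence $F_k'(x_k^*)^{-1}F_k''$ is $-e_2$ times the second derivative of $Q$ composed with $(a,b)$. By (15) it has norm at most $1$. So the problem belongs to $\mathcal L(r,R)$.

Let $\varphi_k=a+\nu b$. This functional is integration against $\mathbf 1_{S_k}-\nu\mathbf 1_{S_k^c}$, which has period $1/k$ and mean zero. Therefore $\varphi_k\to0$ pointwise. Moreover, $\|\varphi_k\|=1$ and $\varphi_k(x_k^*)=-r$.

If $x\in\Omega_k$ and $|\varphi_k(x)|<\eta$, then the argument of $Q$ satisfies (21). So $F_k(x)=x+u_0$, and Lemma 3.2 applies. ∎

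**Theorem 3.4.** *Let $X$ be an infinite-dimensional Hilbert space.*

*(a) If $L_0r\ge1$, then $\mathcal C(r,R)$ is not solvable by unrestricted methods. The same holds for $\mathcal L(r,R)$ if $Lr\ge1$.*

*(b) If $L_0r<1$ and $L_0R<\Phi(L_0r)$, then $\mathcal C(r,R)$ is not solvable by unrestricted methods.*

**Proof.** Let $L_0=1$, and fix a unit vector $e$.

(a) The operator $F(x)=x-\frac12\langle x,e\rangle^2e$ has the zeros $0$ and $2e$. Its derivative at each of them is an isometry, so (3) and (4) hold about both with constant $1$. Starting from $x_0=e$, a method gives the same output on these two problems.

(b) Write $z=t+is$ and $\pi(z)=z^2/2$. Since $r<R<\Phi(r)$, definition (10) gives
$$r\sqrt{1-r^2}+r|s|<\frac{r^2+s^2}2\qquad\text{whenever } r^2+s^2\le R^2 .$$
Take $\tau<r$ close to $r$, and put $c=\sqrt{1-\tau^2}$ and $\ell(z)=rc+\tau s$. Then $|\ell|<|\pi|$ on the chord $\{t=r,\ |z|\le R\}$.

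By compactness, there are $\theta\in(0,1)$ and $\eta>0$ with $\tau\le\theta(r-2\eta)$ and
$$|\ell(z)|\le\theta\bigl(|\pi(z)|-\eta\bigr)\quad\text{on }K=\{|z|\le R+\eta,\ |t-r|\le2\eta\}.$$
For $z,z'\in K$,
$$|\pi(z)-\pi(z')|=\frac12|z+z'|\,|z-z'|\ge(r-2\eta)|z-z'| .$$
Thus the function equal to $\ell\circ\pi^{-1}$ on $\pi(K)$, and to $0$ on the disc of radius $\eta$ about $0$, is $\theta$-Lipschitz. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [10].

Compose such an extension with $\pi$. The result vanishes near $0$ and equals $\ell$ on $K$. Its gradient has norm at most $\theta|z|$ almost everywhere. Convolution with a radial mollifier of small support now gives a smooth function $\psi$ with
$$\psi=0\text{ near }0,\qquad |\nabla\psi(z)|\le|z|,\qquad \psi=\ell\text{ on }\{|z|\le R,\ |t-r|\le\eta\}.$$

Let $v_1,v_2,\dots$ be orthonormal and orthogonal to $e$. Put
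$$f_k=cv_k+\tau e,\qquad x_k^*=-rv_k,\qquad z_k(x)=\langle x-x_k^*,v_k\rangle+i\langle x,e\rangle .$$
On $\Omega_k=B(x_k^*,R)$ define
$$F_k(x)=x-\frac{r\tau}ce-\frac{(\psi-\ell)(z_k(x))}{c^2}\,f_k .$$
Then $F_k(x_k^*)=0$ and $F_k'(x_k^*)f_k=f_k/c^2$. Consequently,
$$\|F_k'(x_k^*)^{-1}(F_k'(x)-F_k'(x_k^*))\|=|\nabla\psi(z_k(x))|\le\|x-x_k^*\| .$$
Lemma 3.2 applies with $\varphi_k=\langle\cdot,v_k\rangle$ and $u_0=-(r\tau/c)e$. ∎

We collect the matching statements.

**Corollary 3.5.**

*(i) Let $1/L\le R\le\infty$. The class $\mathcal L(r,R)$ is solvable by black-box methods in every real Banach space if and only if $r<2(\sqrt2-1)/L$.*

*(ii) Let $R<\infty$. The classes $\mathcal L(r,R)$ are solvable for all $r<R$ in every real Banach space if and only if $R\le2/(3L)$.*

*(iii) In an infinite-dimensional Hilbert space, $\mathcal L(r,R)$ is solvable if and only if $r<1/L$. The supremum of the $r$ for which $\mathcal C(r,R)$ is solvable is $\Phi^{-1}(L_0R)/L_0$ if $L_0R<\sqrt2$, and $1/L_0$ otherwise.*

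*Statements (ii) and (iii) hold for both black-box and unrestricted methods.*

**Proof.** Statement (i) follows from Theorems 2.3(a) and 3.1(b). Necessity in (ii) is Theorem 3.3. For sufficiency, Newton's method reduces the error by the factor $Lr/(2(1-Lr))<1$ at each step [13, 16]. Statement (iii) follows from Theorems 2.3(b), 2.5 and 3.4. ∎

**Remark 3.6.** Evaluating $F$ outside $\Omega$ would not help in Theorems 3.3 and 3.4(b). Multiply the nonlinear term of $F_k$ by a smooth function of $\varphi_k(x)$ that vanishes near $0$ and equals $1$ outside $(-\eta,\eta)$. This changes nothing on $\Omega_k$. It gives a smooth operator on $X$ to which the proof of Lemma 3.2 still applies.

Two cases are not settled here. The first is $2/(3L)<R<1/L$ in general Banach spaces. The second is statement (i) for unrestricted methods, which can use adjoints. Theorem 3.1(b) does not cover these methods, nor randomized ones.

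## 4. Numerical Examples

The first two equations are the test problems of [2]. The new radii are computed from (5).

**Example 4.1.** Let $X=\mathbb R^3$ with the maximum norm, $\Omega=B(0,1)$, $x^*=0$ and
$$F(x,y,z)=\Bigl(e^x-1,\ \frac{e-1}2y^2+y,\ z\Bigr).$$
Then $L_0=e-1$, $L=e^{1/(e-1)}$ and $B(0,1/L_0)\subseteq\Omega$. The radius reported in [2] for method (2) is $0.0639$. The Newton radius of [1] is $0.3826\ldots$. Theorem 2.3 gives $r^*=0.4792\ldots$.

**Example 4.2.** Let $X=C[0,1]$, $x^*=0$ and
$$F(x)(s)=x(s)-\frac12\int_0^1K(s,t)x(t)^2\,dt,\qquad K(s,t)=\min\{s,t\}-st .$$
Conditions (3) and (4) hold on $\Omega=X$ with $L_0=L=1/8$. Newton's radius is $16/3=5.333\ldots$. Theorem 2.3 gives $r^*=16(\sqrt2-1)=6.627\ldots$.

**Example 4.3.** Let $X=\mathbb R^2$ with the norm $|a|+|b|$, let $\alpha=\sqrt2-1$, and let
$$F(a,b)=\Bigl(a+2\alpha,\ \ b-2-\frac{(a+\alpha b)(b-\alpha a)}{2\alpha^3}\Bigr).$$
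This is (17), with $x^*=(-2\alpha,0)$ and $L_0=L=1$. With suitable damping, method (6) converges to $x^*$ from every point at distance less than $2\alpha$.

The origin is at distance exactly $2\alpha$ from $x^*$. Every span method started there stays on the line $a+\alpha b=0$. In particular, the first substep of (2), whenever it is defined, lands on the other solution $(-2\alpha,2)$.

## References

[1] I. K. Argyros, A unifying local–semilocal convergence analysis and applications for two-point Newton-like methods in Banach space, *J. Math. Anal. Appl.* 298 (2004), 374–397.

[2] I. K. Argyros and S. George, Local convergence for a Chebyshev-type method in Banach space free of derivatives, *Adv. Theory Nonlinear Anal. Appl.* 2 (2018).

[3] R. A. Castro Marín, Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations, arXiv:2611.08801.

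[4] M. J. Colbrook, Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660.

[5] P. Deuflhard, *Newton Methods for Nonlinear Problems*, Springer, 2004.

[6] R. C. James, Some self-dual properties of normed linear spaces, *Ann. of Math. Studies* 69 (1972), 159–175.

[7] U. Jang and E. K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947.

[8] A. A. Lyapunov, Sur les fonctions-vecteurs complètement additives, *Izv. Akad. Nauk SSSR Ser. Mat.* 4 (1940), 465–478.

[9] T. H. MacGregor, A class of univalent functions, *Proc. Amer. Math. Soc.* 15 (1964), 311–317.

[10] E. J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.* 40 (1934), 837–842.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

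[13] W. C. Rheinboldt, An adaptive continuation process for solving systems of nonlinear equations, *Banach Center Publ.* 3 (1978), 129–142.

[14] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, 1991. Theorem 5.5 is the theorem of [8].

[15] L. L. Stachó and B. Zalar, On the norm of Jordan elementary operators in standard operator algebras, *Publ. Math. Debrecen* 49 (1996), 127–134.

[16] J. F. Traub and H. Woźniakowski, Convergence and complexity of Newton iteration for operator equations, *J. ACM* 26 (1979), 250–258.

[17] J. F. Traub and H. Woźniakowski, Optimal radius of convergence of interpolatory iterations for operator equations, *Aequationes Math.* 21 (1980), 159–172.

[18] X. Wang, Convergence of Newton's method and uniqueness of the solution of equations in Banach space, *IMA J. Numer. Anal.* 20 (2000), 123–134.

[19] G. W. Wasilkowski, Can any stationary iteration using linear information be globally convergent?, *J. ACM* 27 (1980), 263–269.
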